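```latex
\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{cite}

\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\Amat}{\mathbf{A}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hth}{\widehat{\bm{\theta}}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\thetamin}{\theta_{\min}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{\bf A Short Proof of Probable Monotonicity for\\
Network Inference from Co-Occurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network can be estimated from unordered lists of the vertices on its
transmission paths by fitting a Markov chain with a Monte Carlo
\emph{expectation-maximization} (EM) algorithm. Rabbat, Figueiredo and
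Nowak gave a number of importance samples that makes an update of this
algorithm monotonic with high probability, provided that the exact
sufficient statistics are bounded away from zero and the exact update
makes progress. This paper gives a short, self-contained proof of their
theorem. Clearing the denominator of the importance sampling estimate
reduces the probabilistic part to one exponential moment. The
optimality condition of the M-step reduces the rest to completing a
square, with no need to compare the exact and approximate parameter
estimates. Under the same assumptions, the argument gives a smaller
sample size, which grows with the inverse of the exact EM gain instead
of its inverse square. An example shows that this exponent cannot be
lowered. We also give a short proof of their approximate monotonicity
theorem, for parameters bounded away from zero.
\end{abstract}

\section{Co-Occurrence Observations and Monte Carlo EM}
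\label{sec:intro}

In communication and biological networks it is often easier to learn
which components took part in a transmission than to learn the order
in which they acted. Rabbat, Figueiredo and Nowak
\cite{rfn,rfnTR,rfnNIPS} call such an unordered list a
\emph{co-occurrence}. They regard it as a Markov chain trajectory
whose order is missing, and fit the chain by the EM algorithm
\cite{dlr}. The exact E-step is an average over all orderings of each
list, so for long lists they approximate it by importance sampling.

The approximation puts at risk the basic guarantee of EM, that an
update never lowers the likelihood. The main result of \cite{rfn},
its Theorem~2, restores this guarantee with high probability once the
number of samples reaches an explicit threshold. Theorem~1 of the
same paper gives an approximate guarantee under a different
assumption. Our purpose is to prove the main result more simply. We
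treat both theorems and keep their numbering.

Monte Carlo EM goes back to Wei and Tanner \cite{wei}; Neath
\cite{neath} reviews its convergence theory. Caffo, Jank and Jones
\cite{caffo} choose the sample size so as to make ascent likely, using
a normal approximation. The finite-sample proof in
\cite[Appendix~B]{rfn}, part of which is deferred to \cite{rfnTR}, is
the only earlier proof of the main result that we know. It works
through two layers of ratios. Each importance sampling estimate is a
ratio, and its numerator and denominator receive separate tail bounds
whose rates are then balanced. Each updated parameter is a ratio of
sums of these estimates, and is bounded in turn. Finally, the parameter
bounds are inserted in the EM objective and the result is solved for
the sample size. Separate control of numerator and denominator also
appears in later work, for instance that of Bl\"omer, Bujna and Kuntze
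\cite{blomer} on stochastic EM for Gaussian mixtures and that of
Cardoso \emph{et al.}\ \cite{cardoso} on self-normalized importance
sampling.

Neither layer of ratios has to be analyzed. An importance sampling
estimate exceeds a given level exactly when a single sum of
independent terms is positive, and one calculation handles both of its
tails. The update formulas are not needed at all: since the M-step
maximizes over a convex set, its loss in the exact objective is at
most a chi-square distance between the exact and estimated statistics.
That distance is quadratic in the sampling error, whereas the loss
bound in \cite{rfn} is linear, which is why the shorter proof also
needs fewer samples.

The individual devices are classical. Clearing the denominator of a
ratio is Fieller's method \cite{fieller}, and the exponential moment
calculation is the usual one of Bernstein and Chernoff. The optimality
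condition is the one that characterizes log-optimal portfolios
\cite[Section~16.2]{cover}. The inequality $\log x\le 2(\sqrt{x}-1)$
is a standard tool in the analysis of maximum likelihood \cite{geer},
and measuring EM steps by divergences is also well established (see
\cite{kunstner}). From \cite{rfn} we retain the idea of controlling
the relative error of all the statistics by a union bound.

Section~\ref{sec:model} sets up the model, and
Section~\ref{sec:mcem} describes the Monte Carlo update.
Section~\ref{sec:mono} states the theorems and compares them with the
originals, and Section~\ref{sec:disc} discusses their scope. The two
appendices contain the proofs and can be read independently.

\section{Problem Formulation}
\label{sec:model}

Let $S$ be a finite set of vertices. A parameter
$\btheta=(\Amat,\bpi)$ consists of a transition matrix and an initial
distribution on $S$. It ranges over a closed convex set $\Theta$ of
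such pairs. This covers the set of all pairs, as in \cite{rfn}, and
the set of pairs whose entries are at least some $\thetamin$.

There are $T$ observations. The $m$th is a list $\by^{(m)}$ of $N_m$
distinct vertices in arbitrary order. Fix the current iterate
$\btheta'=(\Amat',\bpi')\in\Theta$, under which every observation is
assumed to have positive likelihood. With a uniform prior on the
permutations $\btau$ of $\{1,\dots,N_m\}$, the posterior distribution
of the missing order is
\[
P_m[\btau]\ \propto\ \pi'_{y^{(m)}_{\tau_1}}
\prod_{t=2}^{N_m}A'_{y^{(m)}_{\tau_{t-1}},\,y^{(m)}_{\tau_t}} .
\]

Observation $m$ has $N_m^2$ binary statistics, each a function of
$\btau$. For each of its vertices $i$ there is the indicator that $i$
comes first, which we pair with the entry $\pi_i$. For each ordered
pair of its vertices $i\ne j$ there is the indicator that $j$ comes
immediately after $i$, which we pair with $A_{i,j}$. We list the
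statistics of all observations with one index $k$, and write $X_k$ for
the indicator, $\theta_k$ for the entry of $\btheta$ paired with it,
and $\mu_k$ for its posterior mean. Different indices may refer to the
same entry. The $\mu_k$ are the quantities $\bar r^{(m)}_{1,t'}$ and
$\bar\alpha^{(m)}_{t',t''}$, $t'\ne t''$, of \cite{rfn}. Indices with
$\mu_k=0$ are discarded from now on.

Put
\[
n=\sum_{m=1}^T N_m \qquad\mbox{and}\qquad M=\sum_{m=1}^T N_m^2 .
\]
There are at most $M$ indices. Moreover $\sum_k\mu_k=n$, because each
ordering of observation $m$ makes exactly $N_m$ of its indicators
equal to one. Up to an additive constant, the expected complete
log-likelihood is
\[
Q(\btheta)=\sum_k\mu_k\log\theta_k .
\]
Since $\mu_k>0$ forces $\theta'_k>0$, the value $Q(\btheta')$ is
finite. The exact EM update is a maximizer $\btheta^*$ of $Q$ over
$\Theta$. We write $\Delta(\btheta)=Q(\btheta)-Q(\btheta')$ and call
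$\Delta(\btheta^*)\ge0$ the \emph{exact gain}. An update to $\btheta$
is \emph{monotonic} if $\Delta(\btheta)\ge0$. Such an update does not
decrease the likelihood of the observations \cite{dlr}.

\section{The Monte Carlo Update}
\label{sec:mcem}

For each $m$, let $R_m$ be a sampling distribution on permutations
that is positive wherever $P_m$ is. On its support define the weight
$Z_m=P_m/R_m$, and let $b_m=\max Z_m$. The Monte Carlo E-step draws
$L_m$ independent permutations $\btau^1,\dots,\btau^{L_m}$ from $R_m$,
independently for different $m$. For each index $k$ belonging to
observation $m$ it sets
\[
\hmu_k=\frac{\sum_{i=1}^{L_m}Z_m(\btau^i)X_k(\btau^i)}
{\sum_{i=1}^{L_m}Z_m(\btau^i)} .
\]
A discarded statistic has $Z_mX_k\equiv0$, so it would contribute
nothing here either. A run in which a denominator vanishes is counted
as a failure. The M-step returns a maximizer $\hth$ over $\Theta$ of
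\[
\widehat Q(\btheta)=\sum_k\hmu_k\log\theta_k ,
\]
and we write
$\widehat\Delta(\btheta)=\widehat Q(\btheta)-\widehat Q(\btheta')$.

When considering one statistic we drop $k$ and $m$, and denote the
sampled values by $(X_i,Z_i)$, $i=1,\dots,L$. By the definition of
the weights, these are independent copies of a pair $(X,Z)$ with
\begin{equation}
X\in\{0,1\},\qquad 0\le Z\le b,\qquad \E[Z]=1,\qquad \E[ZX]=\mu .
\label{eq:pair}
\end{equation}

\section{Monotonicity and Sample Size}
\label{sec:mono}

The first result is the \emph{probably approximately monotonic}
guarantee. As in \cite[Section~5]{rfn}, both the current and the
updated parameters are kept away from zero.

\begin{thm}\label{thm:pam}
Let $\epsilon>0$ and $0<\delta<1$. Suppose that all entries of
$\btheta'$ and $\hth$ are at least $\thetamin\in(0,|S|^{-1})$. If, for
every $m$,
\begin{equation}
L_m>\frac{T^2N_m^4b_m^2\,|\log\thetamin|^2}{2\epsilon^2}\,
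\log\left(\frac{2N_m^2}{1-(1-\delta)^{1/T}}\right),
\label{eq:Lpam}
\end{equation}
then $\widehat\Delta(\hth)-\Delta(\hth)<\epsilon$ with probability
greater than $1-\delta$.
\end{thm}

Appendix~\ref{app:pam} contains the proof. The conclusion gives
$\Delta(\hth)>-\epsilon$, as $\widehat\Delta(\hth)\ge0$. The sample
size in \cite[Theorem~1]{rfn} is four times the right side of
\eqref{eq:Lpam}, so that theorem follows.

The main result removes the tolerance $\epsilon$, assuming a lower
bound on the statistics instead of on the parameters.

\begin{thm}\label{thm:main}
Let $0<\delta<1$ and $\gamma>0$. Suppose that $\mu_k\ge\lambda>0$ for
all $k$. If, for every $m$,
\begin{equation}
L_m\ge\frac{4b_m}{\lambda}\left(\frac{2n+\gamma}{\gamma}\right)
\log\left(\frac{2M}{\delta}\right),
\label{eq:Lmain}
\end{equation}
then $\Delta(\hth)\ge\Delta(\btheta^*)-\gamma$ with probability at
least $1-\delta$. In particular, if $\Delta(\btheta^*)>0$ and
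\eqref{eq:Lmain} holds with $\gamma=\Delta(\btheta^*)$, then the update
is monotonic with probability at least $1-\delta$.
\end{thm}

Appendix~\ref{app:main} contains the proof. For comparison,
\cite[Theorem~2]{rfn} assumes that all $M$ statistics exceed $\lambda$
and obtains monotonicity with
\begin{equation}
L_m=\frac{27b_m}{\lambda}
\left(\frac{2n+\Delta(\btheta^*)}{\Delta(\betaplaceholder)}\right)^{2}
\log\left(\frac{4M}{\delta}\right),
\label{eq:Lold}
\end{equation}
which also requires $\Delta(\btheta^*)>0$. Each of the three factors in
\eqref{eq:Lold} exceeds its counterpart in \eqref{eq:Lmain} at
$\gamma=\Delta(\btheta^*)$, so Theorem~\ref{thm:main} contains the
original theorem. The choice $\gamma=\epsilon\Delta(\btheta^*)$
likewise recovers the guarantee
$\Delta(\hth)\ge(1-\epsilon)\Delta(\btheta^*)$ obtained in the course
of the original proof.

The exponent of $\Delta(\btheta^*)$ matters most near convergence,
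where the exact gain is small. To see that it cannot be lowered again,
let $S=\{1,2,3\}$, let $\Theta$ be unrestricted, and take the single
observation $(1,2)$. For $d>0$ choose $\btheta'$ with
$\bpi'=(\frac12,\frac12,0)$ and $A'_{1,2}=A'_{2,1}=e^{-d}$, and take
$R_1=P_1$. Then $b_1=1$ and all four statistics equal $\frac12$,
whatever the value of $d$. Hence
$Q(\btheta)=\frac12\log(\pi_1\pi_2A_{1,2}A_{2,1})$ and
$\Delta(\btheta^*)=d$. If a fraction $p$ of the $L$ samples starts at
vertex~1, the updated initial distribution is $(p,1-p,0)$, and so
\[
\Delta(\hth)\le d+\tfrac12\log\big(4p(1-p)\big)
\le d-\tfrac12(2p-1)^2 .
\]
A monotonic update therefore requires
$\sqrt L\,|2p-1|\le\sqrt{2Ld}$. By the central limit theorem, the
probability of this event tends to zero when $L\to\infty$ and
$Ld\to0$. Thus no threshold of order $o(1/\Delta(\btheta^*))$ is
sufficient, even with $b_m$, $\lambda$, $n$, $M$ and $\delta$ fixed.

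\section{Discussion}
\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses little about networks. It
needs only binary statistics, an objective of the form
$\sum_k\mu_k\log\theta_k$, and a convex parameter set. It therefore
allows side information, such as forbidden edges or bounds on
transition probabilities, even when the M-step has no closed form.

Like the originals, both theorems concern a single update. The sample
sizes depend on $b_m$, and in Theorem~\ref{thm:main} on $\lambda$ and
the exact gain. We do not bound these quantities in terms of the path
lengths, and any conclusion about running time remains conditional on
them. The example above establishes sharpness only for the exponent
of the exact gain.

\appendix

\section{Proof of Theorem~\ref{thm:pam}}
\label{app:pam}

All entries of $\btheta'$ are positive, so all weights are positive.
Consider one statistic. For $a\in[0,1]$, the difference $\hmu-a$ has
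the same sign as $\sum_iZ_i(X_i-a)$. By \eqref{eq:pair}, the terms of
this sum have mean $\mu-a$ and lie in $[-ab,(1-a)b]$. Hoeffding's
inequality \cite{hoeffding} states that an average of $L$ independent
variables, each confined to an interval of length $b$, deviates from
its mean by at least $t>0$ in a given direction with probability at
most $e^{-2Lt^2/b^2}$. Applying it with $a=\mu+t$ and $a=\mu-t$ gives
\[
\Pr\big(|\hmu-\mu|\ge t\big)\le2e^{-2Lt^2/b^2};
\]
if one of these levels lies outside $[0,1]$, the corresponding tail is
empty.

Take $t_m=\epsilon/(TN_m^2|\log\thetamin|)$. By \eqref{eq:Lpam} and
the union bound, all statistics of observation $m$ have error less
than $t_m$ with probability greater than $(1-\delta)^{1/T}$. By
independence, this holds for all $m$ with probability greater than
$1-\delta$. In that case, since
$\widehat\theta_k,\theta'_k\in[\thetamin,1]$,
\[
\widehat\Delta(\hth)-\Delta(\hth)
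=\sum_k(\hmu_k-\mu_k)\log\frac{\widehat\theta_k}{\theta'_k}
<|\log\thetamin|\sum_{m=1}^TN_m^2t_m=\epsilon .
\]
This proves Theorem~\ref{thm:pam}. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first bound the relative error of one estimate, and then bound the
loss in $Q$ by the errors of all the estimates.

\begin{prop}\label{prop:tail}
Assume \eqref{eq:pair}, and let $0<\eta<1$. With probability at least
$1-2e^{-L\mu\eta^2/(4b)}$, the estimate $\hmu$ is defined and
$|\hmu-\mu|<\eta\mu$.
\end{prop}

\begin{proof}
For $s=\pm\eta/2$, put $a=(1+2s)\mu\in[0,2\mu]$ and
$Y_i=sZ_i(X_i-a)/b$. Then $|Y_i|\le1$ and $\E[Y_i]=-2s^2\mu/b$. Since
$Z^2\le bZ$ and $X^2=X$,
\[
\E[Y_i^2]\le\frac{s^2}{b}\,\E\big[Z(X-a)^2\big]
=\frac{s^2}{b}\big(\mu-a(2\mu-a)\big)\le\frac{s^2\mu}{b} .
\]
Markov's inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give
\[
\Pr\Big(\sum_iY_i\ge0\Big)\le\big(\E[e^{Y_1}]\big)^L
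\le\Big(1-\frac{s^2\mu}{b}\Big)^L\le e^{-L\mu\eta^2/(4b)} .
\]
If $\sum_iY_i<0$ for both signs of $s$, then
$(1-\eta)\mu\sum_iZ_i<\sum_iZ_iX_i<(1+\eta)\mu\sum_iZ_i$. This forces
$\sum_iZ_i>0$, and dividing by that sum gives the claim.
\end{proof}

\begin{prop}\label{prop:loss}
If $\hmu_k>0$ for all $k$, then
\[
Q(\btheta^*)-Q(\hth)\le\sum_k\frac{(\mu_k-\hmu_k)^2}{\hmu_k} .
\]
\end{prop}

\begin{proof}
Both $Q$ and $\widehat Q$ are finite at $\btheta'$, so their
maximizers satisfy $\theta^*_k,\widehat\theta_k>0$. Write
$\theta^*_k/\widehat\theta_k=(1+w_k)^2$ with $w_k>-1$. The segment from
$\hth$ to $\btheta^*$ lies in $\Theta$, so the derivative of
$\widehat Q$ along it is nonpositive at the maximizer $\hth$:
\[
\sum_k\hmu_k\Big(\frac{\theta^*_k}{\widehat\theta_k}-1\Big)
=\sum_k\hmu_k(2w_k+w_k^2)\le0 .
\]
Use $\log(1+w)\le w$, subtract this nonpositive sum, and complete the
square:
\[
Q(\btheta^*)-Q(\hth)=\sum_k2\mu_k\log(1+w_k)
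\le\sum_k\Big(2(\mu_k-\hmu_k)w_k-\hmu_kw_k^2\Big)
\le\sum_k\frac{(\mu_k-\hmu_k)^2}{\hmu_k} .\qedhere
\]
\end{proof}

Now take $\eta=\sqrt{\gamma/(2n+\gamma)}$. By \eqref{eq:Lmain} and
Proposition~\ref{prop:tail}, each of the at most $M$ inequalities
$|\hmu_k-\mu_k|<\eta\mu_k$ fails with probability at most $\delta/M$.
So all of them hold with probability at least $1-\delta$, and then
Proposition~\ref{prop:loss} and $\sum_k\mu_k=n$ give
\[
\Delta(\btheta^*)-\Delta(\hth)=Q(\btheta^*)-Q(\hth)
\le\frac{n\eta^2}{1-\eta}\le\frac{2n\eta^2}{1-\eta^2}=\gamma .
\]
This proves Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{99}

\bibitem{blomer}
J.~Bl\"omer, K.~Bujna, and D.~Kuntze.
\newblock A theoretical and experimental comparison of the {EM} and
{SEM} algorithm.
\newblock In {\em Proc. ICPR}, 2014. arXiv:1310.5034.

\bibitem{caffo}
B.~S. Caffo, W.~Jank, and G.~L. Jones.
\newblock Ascent-based {M}onte {C}arlo expectation-maximization.
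\newblock {\em Journal of the Royal Statistical Society B}, 67(2),
2005.

\bibitem{cardoso}
G.~Cardoso, S.~Samsonov, A.~Thin, E.~Moulines, and J.~Olsson.
\newblock {BR-SNIS}: Bias reduced self-normalized importance sampling.
\newblock arXiv:2207.06364, 2022.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, second edition, 2006.

\bibitem{dlr}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin.
\newblock Maximum likelihood from incomplete data via the {EM}
algorithm.
\newblock {\em Journal of the Royal Statistical Society B},
39(1):1--38, 1977.

\bibitem{fieller}
E.~C. Fieller.
\newblock Some problems in interval estimation.
\newblock {\em Journal of the Royal Statistical Society B},
16(2):175--185, 1954.

\bibitem{hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random
variables.
\newblock {\em Journal of the American Statistical Association},
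58(301):13--30, 1963.

\bibitem{kunstner}
F.~Kunstner, R.~Kumar, and M.~Schmidt.
\newblock Homeomorphic-invariance of {EM}: Non-asymptotic convergence
in {KL} divergence for exponential families via mirror descent.
\newblock In {\em Proc. AISTATS}, 2021. arXiv:2011.01170.

\bibitem{neath}
R.~C. Neath.
\newblock On convergence properties of the {M}onte {C}arlo {EM}
algorithm.
\newblock arXiv:1206.4768, 2012.

\bibitem{rfn}
M.~G. Rabbat, M.~A.~T. Figueiredo, and R.~D. Nowak.
\newblock Network inference from co-occurrences.
\newblock arXiv:cs/0605100, May 2006.

\bibitem{rfnTR}
M.~G. Rabbat, M.~A.~T. Figueiredo, and R.~D. Nowak.
\newblock Network inference from co-occurrences.
\newblock Technical Report ECE-06-2, University of Wisconsin-Madison,
April 2006.

\bibitem{rfnNIPS}
M.~G. Rabbat, M.~A.~T. Figueiredo, and R.~D. Nowak.
\newblock Inferring network structure from co-occurrences.
\newblock In {\em Advances in Neural Information Processing Systems
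19}, pages 1105--1112, 2006.

\bibitem{geer}
S.~van~de Geer.
\newblock {\em Empirical Processes in M-Estimation}.
\newblock Cambridge University Press, 2000.

\bibitem{wei}
G.~C.~G. Wei and M.~A. Tanner.
\newblock A {M}onte {C}arlo implementation of the {EM} algorithm and
the poor man's data augmentation algorithms.
\newblock {\em Journal of the American Statistical Association},
85:699--704, 1990.

\end{thebibliography}

\end{document}
```

Typographical correction: in the display labelled `eq:Lold`, the denominator `\Delta(\betaplaceholder)` should read `\Delta(\btheta^*)`.
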